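# Full-Matrix RMSProp Attains the Cubic Newton Rate, and Its Idealization Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Staib, Reddi, Kale, Kumar and Sra analyze RMSProp as an approximation to an idealized method that knows the second moment of the gradient at the current point. We determine how much this viewpoint loses when gradients are accurate. On nonconvex functions with $L$-Lipschitz gradient and Lipschitz Hessian, the idealized method with any constant stepsize needs $\Omega(L\tau^{-2})$ iterations to approach a $\tau$-stationary point, already in the plane. Actual full-matrix RMSProp, unmodified, needs only $\tilde O(\tau^{-3/2})$ iterations in every fixed dimension, with $L$ appearing only in logarithms. This is the rate of the cubic-regularized Newton method, and no deterministic method that queries only gradients can improve it beyond logarithms. With small Gaussian perturbations, RMSProp finds second-order stationary points at the same rate. Our bounds are exponential in the dimension in the worst case, and polynomial when the Hessian spectrum has boundedly many clusters.

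## 1 Introduction

RMSProp and its relatives rescale the gradient using a moving average of past squared gradients. In full-matrix form, the update is
$$\hat G_t=\beta\hat G_{t-1}+(1-\beta)g_tg_t^T,\qquad x_{t+1}=x_t-\eta(\hat G_t+\varepsilon I)^{-1/2}g_t .$$

Staib et al. [2019] proposed to understand this update in two stages. They first study an *idealized* method, in which $\hat G_t$ is replaced by the true second moment $G_t=\mathbb E[g_tg_t^T]$ at $x_t$. They then show that $\hat G_t$ is close to $G_t$. With stochastic gradients, this gives first- and second-order stationarity after $O(\tau^{-4})$ and $\tilde O(\tau^{-5})$ iterations. With exact gradients, they observe that the idealized method is normalized gradient descent, and conclude that no curvature information is used.

In such an analysis, $\hat G_t-G_t$ is only an error term, so RMSProp can at best inherit the rate of its idealization. We ask how far the guarantees can be improved along this route, and how far for the algorithm itself. For accurate gradients in fixed dimension we answer both questions, and the answers differ. The iterates of RMSProp oscillate, the moving average records how the gradient varies across the oscillation, and this information suffices for a Newton-type rate.

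**Contributions:**

- We show that idealized RMSProp with any constant stepsize needs $\Omega(L\tau^{-2})$ iterations (Theorem 3.1).
- We show that unmodified full-matrix RMSProp needs $\tilde O(\tau^{-3/2})$ iterations in fixed dimension (Theorem 4.1). It uses a constant stepsize and no momentum, clipping, restarts or burn-in. A lower bound matches this rate (Theorem 4.2).
- We obtain the same rate for second-order stationary points by adding isotropic noise to the iterates (Theorem 4.3). Minibatches extend this to stochastic gradients.

### 1.1 Related work

**Adaptive methods and curvature.** The nonconvex guarantees that we know in the literature for RMSProp with exact gradients have order $\tau^{-2}$, as for gradient descent [De et al., 2018]. Agarwal et al. [2018] give data-dependent bounds for a full-matrix method. Das et al. [2024] obtain improved condition-number dependence for Adam on nearly diagonal quadratics.

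The idea that RMSProp senses curvature is not ours. Dauphin et al. [2015] relate its preconditioner to the Hessian. Closest to this paper, Cohen et al. [2024] argue that oscillations make RMSProp implicitly a second-order method. They use a heuristically derived and experimentally validated flow; see also Regis and Chewi [2026]. Fong and Yang [2026] and Loh et al. [2026] analyze the oscillations rigorously on model problems. Our contribution is a worst-case complexity theorem for the discrete algorithm on general nonconvex functions.

**Complexity of finding stationary points.** Cubic regularization attains $\tau^{-3/2}$ using Hessians [Nesterov and Polyak, 2006]. With gradients only, the dimension-free rate is $\tau^{-7/4}$ [Carmon et al., 2018; Zhou, 2026; Zhang et al., 2026], so our bounds must depend on the dimension $d$. Methods that build Hessians by finite differences need $\tilde O(d^{1/3}\tau^{-3/2})$ gradients [Adil et al., 2025]. We do not improve on these purpose-built methods. Like Adil et al., we split the Hessian spectrum and take a Newton step in the stiff part, but we do so only in the analysis. Theorem 4.2 adapts the resisting oracle of Chewi et al. [2023]. The use of isotropic noise at saddle points follows Ge et al. [2015].

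## 2 Notation and definitions

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal F_d$ be the class of pairs $(f,x_0)$, with $f\in C^2(\mathbb R^d)$, such that
$$\|\nabla^2f\|\le L,\qquad \nabla^2 f\text{ is }\rho\text{-Lipschitz},\qquad f(x_0)-\inf f\le\Delta .$$
For a tolerance $\tau>0$, set
$$\kappa=\frac{L}{\sqrt{\rho\tau}},\qquad T_*=\frac{\sqrt\rho\,\Delta}{\tau^{3/2}} .$$
We assume $\kappa\ge2$ and $T_*\ge1$. Cubic regularization takes $O(T_*)$ steps, and gradient descent takes $O(\kappa T_*)=O(L\Delta/\tau^2)$. The notation $\tilde O_d$ hides factors that are polylogarithmic when $d$ is fixed.

**Definition 2.1.** A point $x$ is *$\tau$-stationary* if $\|\nabla f(x)\|\le\tau$. It is *$(\tau,\sqrt{\rho\tau})$-stationary* if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\tau}$. It is *near-stationary* if it lies within distance $\sqrt{\tau/\rho}$ of a $\tau$-stationary point.

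The last notion allows for methods that oscillate around a stationary point. All our lower bounds hold for this weaker goal.

## 3 The Idealized and the Actual Preconditioner

With exact gradients, $G_t=g_tg_t^T$, and idealized RMSProp is
$$x_{t+1}=x_t-\eta(G_t+\varepsilon I)^{-1/2}g_t=x_t-\frac{\eta\,g_t}{\sqrt{\|g_t\|^2+\varepsilon}} .\tag{1}$$
The actual method starts from $\hat G_{-1}=0$ and iterates
$$\begin{aligned}\hat G_t&=\beta\hat G_{t-1}+(1-\beta)g_tg_t^T,&\quad P_t&=(\hat G_t+\varepsilon I)^{1/2},\\ u_t&=P_t^{-1}g_t,& x_{t+1}&=x_t-\eta(u_t+\zeta_t).\end{aligned}\tag{2}$$
With $\zeta_t=0$, this is Algorithm 2 of Staib et al. We use the perturbation $\zeta_t$ only for second-order convergence.

### 3.1 How slow is the idealized method?

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds when $T_*\ge C$. For all $\eta,\varepsilon>0$, there is $(f,x_0)\in\mathcal F_2$ on which no iterate of (1) with $t\le cL\Delta/\tau^2$ is near-stationary. Moreover, every affine combination of the gradients at these iterates has norm at least $2\tau$.*

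The proof is in Appendix A. The bound has the right order, since (1) approaches gradient descent for large $\varepsilon$.

Any guarantee that holds for all preconditioners close to the ideal one holds for the ideal one. Hence no constant-stepsize guarantee of that form can beat $L\Delta/\tau^2$, however accurate the estimate.

### 3.2 What does the moving average see?

The following calculation is only motivation. In the valley $f(a,b)=\frac L2a^2-2\tau b$, suppose that $a$ alternates between $\pm\eta/2$. The gradients are then $(\pm L\eta/2,\,-2\tau)$, and the idealized method advances along the valley by at most $4\tau/L$ per step.

The time average of $g_tg_t^T$, however, is $\operatorname{diag}(L^2\eta^2/4,\,4\tau^2)$. Its inverse square root maps the gradients to $(\pm1,-1)$. So RMSProp sustains the oscillation and advances by $\eta$ per step, whatever $L$ is. A quadratic model is accurate over distances of about $\sqrt{\tau/\rho}$, which suggests a total of $\Delta/(\tau\eta)\approx T_*$ steps.

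In general there is no periodic orbit to work with. The objective is not monotone, the steps can spike, and the stiff directions change. Our proof assumes no stability or equilibrium.

## 4 Main Results: Optimization without Estimation

### 4.1 Reading a point off the trajectory

To remove the oscillation from the output, we use a weighted form of regularized Anderson extrapolation [Anderson, 1965; Scieur et al., 2016]. At time $t$, let $\omega_s=(1-\beta)\beta^{t-s}$ for $0\le s\le t$. Define $\hat x_t=\sum_s\alpha_sx_s$, where $\alpha$ minimizes
$$\Big\|\sum_s\alpha_sg_s\Big\|^2+U^2\varepsilon\sum_s\frac{\alpha_s^2}{\omega_s}\qquad\text{subject to }\sum_s\alpha_s=1 .\tag{3}$$
The parameter $U$ is specified below. The solution is
$$\alpha_s\propto\omega_s\Big(1-g_s^T(\hat G_t+U^2\varepsilon I)^{-1}\sum_i\omega_ig_i\Big),$$
so $\hat x_t$ can be computed from moving averages. It is never fed back into (2).

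### 4.2 Convergence results

#### 4.2.1 Assumptions and notation

Let $U\ge C_0\,d\log(d\kappa)$ be an integer, where $C_0$ is a large absolute constant, and let $B=U^{13}$. Order the eigenvalues $\lambda_i$ of $\nabla^2f(x)$ by decreasing modulus, and put
$$h_i=\max\Big\{\frac{|\lambda_i|}{\sqrt{\rho\tau}},1\Big\},\qquad h_{d+1}=1,\qquad S(x)=\prod_{i=1}^d\min\Big\{\frac{h_i}{h_{i+1}},B\Big\}.$$
Without the truncation, this product is the local condition number $h_1\le\kappa$. Thus $S(x)$ is a condition number in which each spectral gap, however wide, costs at most $B$.

Let $S$ be an integer with $\sup_xS(x)\le S\le2\kappa$. The choice $S=\min\{B^d,\lceil\kappa\rceil\}$ is always valid and needs no knowledge of the spectrum. Given an integer $M\ge1$, set
$$N=MBS,\qquad\beta=1-\frac1N,\qquad\eta=\frac{\sqrt{\tau/\rho}}{M^2U^3N},\qquad\sqrt\varepsilon=\frac{2\tau}{M^3U^3}.\tag{4}$$
Gradients may be exact, or may have arbitrary errors satisfying
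$$\|g_t-\nabla f(x_t)\|\le\frac{\tau}{M^4U^5}.\tag{5}$$

#### 4.2.2 First-order convergence

**Theorem 4.1.** *Run (2) on $(f,x_0)\in\mathcal F_d$ with $\zeta_t=0$ and $M=1$. There is a time*
$$t=O\!\left(U^{19}S\cdot\frac{\sqrt\rho\,\Delta}{\tau^{3/2}}\right)$$
*at which $\hat x_t$ is $\tau$-stationary and $\|\hat x_t-x_t\|\le\sqrt{\tau/\rho}$. In particular, unmodified RMSProp reaches a near-stationary point in $\tilde O_d(T_*)$ iterations on all of $\mathcal F_d$.*

The proof is in Appendices B and C. For fixed $d$, the rate is optimal up to logarithms.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for every $d\ge1$ and every deterministic algorithm that queries only gradients, there is an instance in $\mathcal F_d$ on which none of the first $\lfloor cT_*\rfloor$ queries is near-stationary.*

#### 4.2.3 Second-order convergence

A run with exact gradients that starts at a saddle point never moves, so some perturbation is needed.

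**Theorem 4.3.** *Let $\delta\in(0,1)$, $U\ge C_0d\log(d\kappa T_*/\delta)$ and $M=\lceil U^7\sqrt{BS}\rceil$. Run (2) on $(f,x_0)\in\mathcal F_d$, drawing $\zeta_t\sim\mathcal N(0,U^{-6}I)$ independently of $g_t$ and the past. With probability at least $1-\delta$, there is a time*
$$t=O\!\left(U^{100}S^4\cdot\frac{\sqrt\rho\,\Delta}{\tau^{3/2}}\right)$$
*at which $\hat x_t$ is $(\tau,\sqrt{\rho\tau})$-stationary and $\|\hat x_t-x_t\|\le\sqrt{\tau/\rho}$.*

**Corollary 4.4.** *Suppose that stochastic gradients are unbiased, with errors bounded by $\sigma$. With minibatches of size $\tilde O_d(1+\sigma^2/\tau^2)$, one of the first $\tilde O_d(T_*)$ points $\hat x_t$ is $(\tau,\sqrt{\rho\tau})$-stationary with probability at least $1-2\delta$.*

## 5 Discussion

### 5.1 How to set $\varepsilon$ and $\beta$

Staib et al. raise the possibility that $\varepsilon$ should depend on $\tau$, and they recommend $1-\beta\asymp\eta^{2/3}$ for good estimation. For accurate gradients and fixed $d$, our optimal rate is attained with $\sqrt\varepsilon\approx\tau$ and $\eta\approx\sqrt{\tau/\rho}$, up to logarithms. The memory $1/(1-\beta)$ is only polylogarithmic in $1/\tau$.

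### 5.2 Comparison to gradient descent and SGD

For fixed $d\ge2$, RMSProp beats its idealization by a factor $\kappa$ in the worst case, up to logarithms. For every $d$, Theorem 4.1 is within a factor $O(U^{19})$ of the gradient descent bound, because $S\le2\kappa$. If the $h_i$ always fall into $m$ clusters of bounded ratio, then we can take $S=U^{O(m)}$, however far apart the clusters are.

Corollary 4.4 uses $\tilde O_d(\tau^{-7/2})$ samples, the exponent known for SGD [Fang et al., 2019], in only $\tilde O_d(\tau^{-3/2})$ iterations. The bound of Staib et al. is $\tilde O(L^3\tau^{-5})$. Theirs uses single samples and no added noise, but it requires a Lipschitz preconditioner and a lower bound on the gradient noise.

### 5.3 Limitations

For an arbitrary spectrum, the factor multiplying $T_*$ is $(d\log\kappa)^{O(d)}$. We do not know whether it can be made polynomial in $d$ for the unmodified algorithm. The powers of $U$ are not optimized and are too large to guide tuning. Theorem 3.1 does not cover stepsize schedules, and the upper bounds do not cover diagonal RMSProp.

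## A Lower Bounds

In all appendices we replace $f$ by $x\mapsto\sqrt\rho\,\tau^{-3/2}f(x\sqrt{\tau/\rho})$ and rescale $\eta$ and $\varepsilon$ accordingly. Thus
$$\rho=\tau=1,\qquad L=\kappa,\qquad\Delta=T_*.$$

Fix a large absolute constant $C_1$ and a smooth function $\varphi\ge0$, supported in $[2,C_1-2]$, with $\int\varphi=4C_1$ and $|\varphi'|,|\varphi''|\le1$. A wide bump of constant height has these properties.

### A.1 Proof of Theorem 4.2

We use a function of the first coordinate only. Let $T=\lfloor\Delta/(4C_1)\rfloor$, which we may assume is positive, and answer $f'=-2$ to the first $T$ queries.

Reduce the queries modulo $2TC_1$, and divide this period into $2T$ half-open cells of length $C_1$. At least $T$ cells contain no query. Let $f'$ be periodic, equal to $-2$ plus a translate of $\varphi$ in exactly $T$ such cells.

Then $f'$ has mean zero, so $f$ is periodic. Since $f'\ge-2$, we have $\max f-\min f\le4TC_1\le\Delta$. Finally, $f'=-2$ within distance $1$ of each query. So the answers are consistent with $f$, and no query is near-stationary. ∎

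### A.2 Proof of Theorem 3.1

Let $\ell=2\eta/\sqrt{4+\varepsilon}$ be the step length when the gradient has norm $2$.

**Long steps: $\ell\ge C_1$.** Put $p=\ell/\lfloor\ell/C_1\rfloor\in[C_1,2C_1)$. Let $f$ be a $p$-periodic function of one coordinate, with $f'=-2+\frac{p}{2C_1}\varphi$ on $[0,p]$. Its range has length at most $4C_1\le\Delta$. Starting from $0$, all iterates are multiples of $p$, and $f'=-2$ within distance $1$ of each.

**Short steps: $\ell<C_1$.** Let $\chi$ be a fixed smooth convex function that vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$. With $\lambda=\kappa/2\ge1$ and a large absolute constant $w$, put
$$f(a,b)=\frac\lambda2a^2-2b+2w\,\chi\!\left(\frac{b-\Delta/4-\sqrt{a^2+w^2}}{w}\right).$$
The last term has second derivatives $O(1/w)$ and third derivatives $O(1/w^2)$, so the smoothness requirements hold. Since $\chi(s)\ge s-1$, we have $f\ge-\Delta/2-4w-2$. We will start at $(a_0,0)$ with $0\le a_0\le a_*:=2/\lambda$. There $f\le2$, so the initial gap is at most $\Delta$.

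On $\Omega=\{b-|a|\le\Delta/4\}$, the gradient is $(\lambda a,-2)$ and the iteration reads
$$a_{t+1}=(1-\gamma(a_t))a_t,\qquad b_{t+1}=b_t+\frac{2\gamma(a_t)}\lambda,\qquad\gamma(a)=\frac{\eta\lambda}{\sqrt{\lambda^2a^2+4+\varepsilon}} .$$
If $\gamma(a_*)\le2$, then $\gamma(0)\le3$. In this case we take $a_0=0$ and get $b_t\le6t/\lambda$.

Otherwise, let $A>a_*$ solve $\gamma(A)=2$. On $[0,A]$, the modulus $|a_t|$ evolves by the continuous map $\psi(a)=(\gamma(a)-1)a$. This map fixes $0$ and $A$, and $\psi(a)>a$ between them. We claim that some $a_0\in[0,a_*]$ has $\psi^t(a_0)\in[a_*,A]$ for all $t\ge1$.

If the orbit of $a_*$ never exceeds $A$, take $a_0=a_*$. If it first exceeds $A$ at step $j$, set $I_0=[0,a_*]$ and $I_i=[\psi^{i-1}(a_*),\psi^i(a_*)]$ for $1\le i\le j$. Then $\psi(I_{i-1})\supseteq I_i$ and $A\in I_j$. Pulling $A$ back through these intervals proves the claim.

For this start, $b_1\le\ell<C_1$. For $t\ge1$,
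$$|a_{t+1}|-|a_t|=(\gamma(a_t)-2)|a_t|\ge\frac{2(\gamma(a_t)-2)}\lambda=b_{t+1}-b_t-\frac4\lambda .$$
In both cases, $b_t-|a_t|\le C_1+6t/\lambda$ while the iterates remain in $\Omega$. By induction, the unit ball around $x_t$ lies in $\Omega$ for all $t\le c\kappa\Delta$. Since $\partial_bf=-2$ on $\Omega$, both assertions follow. ∎

## B Properties of the Preconditioned Steps

Below, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$. We choose $C_0$ last, so $U\ge d$ and $U$ is as large as needed. Put $N_0=BS$ and $R=\eta N\sqrt U$. By (4) and (5),
$$\sqrt\varepsilon=2\eta N_0,\qquad R\le U^{-5/2},\qquad\|g_t-\nabla f(x_t)\|\le R^2=\frac{\sqrt\varepsilon}{2MU^2}.\tag{6}$$
For both choices of $M$, we have $N\le(\kappa U)^{O(1)}$.

Until Section C.7 the argument is deterministic, and we assume $\|\zeta_t\|\le U^{-2}$. Write
$$v_t=u_t+\zeta_t,\qquad c_t=\|u_t\|+\sqrt d .$$
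Then $x_{t+1}=x_t-\eta v_t$ and $\|v_t\|\le c_t$.

**Lemma B.1.**

1. *$\|u_t\|^2\le N$. Over any $2N+1$ consecutive times, $\sum\|u_t\|^2\le NU$, and hence $\sum c_t^2\lesssim NU$.*
2. *$\|x_s-x_t\|\lesssim R(1+|t-s|/N)$.*
3. *If $0\le t-s\le2N$, then $\|XP_s\|\le4\|XP_t\|$ for every matrix $X$.*
4. *$\|I-P_t^{-1}P_{t-1}\|\lesssim c_t^2/N$.*

*Proof.* (1) The first claim follows from $\hat G_t\succeq g_tg_t^T/N$. For the second, we use the standard log-determinant argument [Hazan et al., 2007]. Since $P_t^2-g_tg_t^T/N\succeq\beta P_{t-1}^2$,
$$1-\|u_t\|^2/N\ge\beta^d\det P_{t-1}^2/\det P_t^2 .$$
Taking logarithms and using $\beta^{2N}\ge1/16$ gives
$$\frac1N\sum_{t=s+1}^{s+2N}\|u_t\|^2\le d\log16+\log\frac{\det P_{s+2N}^2}{\det P_s^2}.$$
For these $t$, we have $\|g_t-g_s\|\lesssim\kappa\eta N^{3/2}+R^2\lesssim\kappa N^{3/2}\sqrt\varepsilon$. Together with $g_sg_s^T\preceq NP_s^2$, this yields $P_{s+2N}^2\preceq O(\kappa^2N^3)P_s^2$. The right side above is therefore $O(d\log(\kappa U))$, which is at most $U-1$ for large $C_0$.

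(2) Apply part 1 and Cauchy–Schwarz to each stretch of $N$ steps.

(3) This follows from $P_t^2\succeq\beta^{t-s}P_s^2\succeq P_s^2/16$.

(4) Write $P=P_t$, $P'=P_{t-1}$ and $Y=I-P^{-1}P'$. We always have $\|Y\|\le1+\beta^{-1/2}$, so we may assume $\|u_t\|^2\le(N-1)/2$. The recursion for $\hat G_t$ gives
$$E:=I-P^{-1}P'^2P^{-1}=\frac{u_tu_t^T-P^{-1}\hat G_tP^{-1}}{N-1}.$$
Hence $\|E\|_F\le c_t^2/(N-1)$ and $E\preceq I/2$. The latter gives $\|PP'^{-1}\|^2=\|(I-E)^{-1}\|\le2$. Now
$$PY+YP'=(EPP'^{-1})P'.$$
Use an eigenbasis of $P$ on the left and one of $P'$ on the right, with eigenvalues $p_i$ and $p'_j$. Each entry of $Y$ is then the corresponding entry of $EPP'^{-1}$ times $p_j'/(p_i+p_j')\le1$. So $\|Y\|_F\le\sqrt2\|E\|_F$. ∎

Part 4 involves no condition number, which keeps powers of $L$ out of the proof.

## C Main Proof

### C.1 Definitions

We define the *split at time $t$*. Let $H=\nabla^2f(x_t)$ have orthonormal eigenvectors $e_1,\dots,e_d$, ordered as in Section 4.2.1. Let $\Pi_i$ project onto the span of $e_i,\dots,e_d$, with $\Pi_{d+1}=0$. For $1\le i\le d+1$, put
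$$a_i=\sqrt{\varepsilon+\operatorname{tr}(\Pi_i\hat G_t)},\qquad r_i=\eta B\prod_{l<i}\min\{h_l/h_{l+1},B\},\qquad\theta_i=h_ir_i .$$
The $a_i$ are nonincreasing. The $r_i$ are nondecreasing, with $\eta B\le r_i\le\eta N_0=\sqrt\varepsilon/2$.

Let $k$ be the least index with $a_k>\theta_k$. It exists because $d+1$ qualifies. Write
$$\Pi=\Pi_k,\qquad r=r_k,\qquad b=a_k\ge\sqrt\varepsilon,\qquad H^\sharp=\sum_{i<k}\lambda_i^{-1}e_ie_i^T .$$
We call the range of $\Pi$ *soft*, its orthogonal complement *stiff*, and $b$ the *level*.

If $k>1$, then $\theta_k<a_k\le a_{k-1}\le\theta_{k-1}$. Since $\theta_k/\theta_{k-1}=\min\{1,Bh_k/h_{k-1}\}$, this forces
$$h_{k-1}>Bh_k,\qquad r=Br_{k-1}.\tag{7}$$
In particular, $|\lambda_i|=h_i$ for $i<k$, so $H^\sharp$ is well defined. For these $i$, we also have $\|P_te_i\|\le a_i\le h_ir_i$. Consequently,
$$\|\Pi P_t\|\le b,\qquad\|\Pi H\|\le\frac br,\qquad\|H^\sharp P_t\|\le\frac{\sqrt d\,r}{B}\le\bar r:=\frac r{U^{12}}.\tag{8}$$

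### C.2 High level picture

We divide time into windows of about $N$ steps. In each window we follow a shadow of the iterate, obtained by a Newton step in the stiff directions.

If the level is due to recent gradients, the shadow's objective value falls by order $\eta Nb$. If it is due to old gradients, the level has dropped by a constant factor since the previous window. All errors are $O(\eta Nb/U)$, so the level must soon fall to $O(\sqrt\varepsilon)$. At that time $\hat x_t$ is stationary, and the perturbations make negative curvature unlikely.

### C.3 Descent over one window

Fix a window $[t_-,t_+]$ with $N\le t_+-t_-\le2N$. Use the split at $t_+$, and let $q$ be the second-order Taylor polynomial of $f$ at $x_{t_+}$. By Lemma B.1 and (6), throughout the window,
$$\|\nabla q(x_t)-g_t\|\lesssim R^2,\qquad\nabla q(x_t)=P_t\big(v_t+O(U^{-2})\big).\tag{9}$$
Define the soft gradient, the stiff displacement and the shadow by
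$$p_t=\Pi\nabla q(x_t),\qquad z_t=H^\sharp\nabla q(x_t),\qquad y_t=x_t-z_t .$$
Then
$$\nabla q(y_t)=p_t,\qquad y_{t+1}-y_t=-\eta\Pi v_t,\qquad z_{t+1}-z_t=-\eta(I-\Pi)v_t .$$
By (8), (9) and Lemma B.1(3),
$$\|p_t\|\lesssim bc_t,\qquad\|p_{t+1}-p_t\|\le\frac{b\eta}rc_t,\qquad\|z_t\|\lesssim\bar rc_t,\qquad\|z_{t+1}-z_t\|\le\eta c_t .\tag{10}$$

We need an elementary interpolation bound. Suppose that $\|w_t\|\le\alpha\ell c_t$ and $\|w_{t+1}-w_t\|\le\alpha c_t$ on an interval of at least $\ell$ times, where $\ell$ is a positive integer. If $\sum c_t^2\le m$ on this interval, then
$$\max_t\|w_t\|\le2\alpha\sqrt{\ell m}.\tag{11}$$
Indeed, among $\ell$ consecutive times containing $t$, some $s$ has $c_s\le\sqrt{m/\ell}$. Both $\|w_s\|$ and $\|w_t-w_s\|$ are then at most $\alpha\sqrt{\ell m}$.

Apply (11) on the whole window, with $\ell=\lceil r/\eta\rceil\le N$ for $p_t$ and $\ell=\lceil\bar r/\eta\rceil$ for $z_t$. This gives
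$$\|p_t\|\lesssim b\sqrt{\eta NU/r},\qquad\|z_t\|\lesssim\sqrt{\eta\bar rNU}\le\eta NU^{-5}.\tag{12}$$

**Lemma C.1.**
$$f(y_{t_+})-f(y_{t_-})\le-\frac{\eta}{16b}\sum_{t_-\le t<t_+}\|\Pi g_t\|^2+O\!\left(\frac{\eta Nb}U\right).$$

*Proof.* Let $n=\lfloor r/(\eta U^8)\rfloor$, so that $U^5\le n\le N$. Divide the steps of the window into blocks of length between $n$ and $2n$. For a block $[s,s')$, put
$$m=\sum_{t=s}^{s'}c_t^2,\qquad\mu=\sqrt{m/n}\ge1 .$$
Let $\bar p$ and $w$ be the averages of $p_t$ and $\Pi v_t$ over the block. Then $\|w\|\le\mu$. By (10), $p_t$ varies by $O(b\mu U^{-8})$ on $[s,s']$. We claim that
$$\langle\bar p,w\rangle\ge\frac{\|\bar p\|^2}{8b}-O(b\mu^2U^{-2}).\tag{13}$$

*Case $m>N/U^2$.* By (12), $\|\bar p\|\lesssim b\sqrt{N/n}\,U^{-7/2}\le b\mu U^{-5/2}$. So both terms of (13) that involve $\bar p$ are absorbed by the error term.

*Case $m\le N/U^2$.* For $t$ in the block, Lemma B.1(3,4) gives
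$$\|\Pi(P_t-P_s)\|\le\sum_{s<i\le t}\|\Pi P_i\|\,\|I-P_i^{-1}P_{i-1}\|\lesssim bU^{-2}.$$
The average of $(I-\Pi)v_t$ over the block is $(z_s-z_{s'})/(\eta(s'-s))$. Applying (11) on $[s,s']$ with $\ell=\lceil\bar r/\eta\rceil\le n$ bounds its norm by
$$O\Big(\frac{\sqrt{\eta\bar rm}}{\eta n}\Big)=O(\mu U^{-2}).$$
Projecting (9) by $\Pi$ and averaging therefore yields
$$\bar p=Qw+\xi,\qquad Q=\Pi P_s\Pi,\qquad\|\xi\|\lesssim b\mu U^{-2}.$$
Since $0\preceq Q\preceq4bI$,
$$\langle\bar p,w\rangle\ge\frac{\|Qw\|^2}{4b}-\|\xi\|\mu\ge\frac{\|\bar p\|^2}{8b}-\frac{\|\xi\|^2}{4b}-\|\xi\|\mu .$$
This proves (13).

Because $q$ is quadratic,
$$q(y_{s'})-q(y_s)=-\eta(s'-s)\Big\langle\frac{p_s+p_{s'}}2,w\Big\rangle .$$
On the block, both $p_t$ and $\Pi g_t$ are within $O(b\mu U^{-2})$ of $\bar p$. So (13) gives
$$q(y_{s'})-q(y_s)\le-\frac\eta{16b}\sum_{s\le t<s'}\|\Pi g_t\|^2+O(\eta bmU^{-2}).$$
Sum over the blocks, using $\sum m\lesssim NU$. Finally, the shadows are within $O(R)$ of $x_{t_+}$. Replacing $q$ by $f$ therefore costs $O(R^3)$, which is $O(\eta Nb/U)$ by (6). ∎

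### C.4 Windows dominated by old gradients

Set $t_0=0$. Let $t_j$ be the first time $t\ge t_{j-1}+N$ with $\|u_t\|^2\le U$. By Lemma B.1(1), $t_j\le t_{j-1}+2N$. Window $j$ is $[t_{j-1},t_j]$, and $b_j$ is the level at $t_j$.

Call window $j$ *quiet* if $b_j\le10\sqrt\varepsilon$. Call it *fresh* if, for the split at $t_j$,
$$\sum_{t_{j-1}\le t<t_j}\|\Pi g_t\|^2\ge\frac{Nb_j^2}{10}.$$

**Lemma C.2.** *If window $j$ is neither quiet nor fresh, then $j\ge2$ and $b_{j-1}\ge1.2\,b_j$.*

*Proof.* Unprimed quantities refer to time $t_j$, and primed ones to time $t_{j-1}$. We have $\varepsilon<b^2/100$, $\|\Pi g_{t_j}\|^2\le b^2U$ and $\beta^N\le1/e$. Expanding the moving average gives
$$b^2\le\Big(\frac1{100}+\frac1{10}+\frac UN\Big)b^2+\frac1e\operatorname{tr}(\Pi\hat G').$$
For $j=1$, the same bound holds without the last term, because $\hat G_{-1}=0$. That is impossible. Hence $j\ge2$ and
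$$\|\Pi\hat G'^{1/2}\|_F\ge1.5\,b.\tag{14}$$

Suppose that $b'<1.2b$. Let $\nu=\|H-H'\|\lesssim U^{-5/2}$. By Weyl's inequality for singular values, $e^{-\nu}\le h_i'/h_i\le e^\nu$. So $\theta_i'\le e^{(2d+1)\nu}\theta_i\le1.1\theta_i$.

The definition of the split gives $a_i'\le\max\{b',\theta_i'\}$ for every $i$. Since $\theta_k<b\le\theta_i$ for $i<k$, we obtain
$$a_k'\le1.2b,\qquad a_i'\le1.2\theta_i\le h_i'\sqrt\varepsilon\quad(i<k).$$
For $i<k$, (7) gives $h_i'\ge2h_k$, and in particular $h'_i=|\lambda'_i|$. Also,
$$h_i'\|\Pi e_i'\|=\|\Pi H'e_i'\|\le h_k\|\Pi e_i'\|+\nu .$$
Thus $\|\Pi e_i'\|\le2\nu/h_i'$. Writing $I=\Pi_k'+\sum_{i<k}e_i'e_i'^T$, we conclude that
$$\|\Pi\hat G'^{1/2}\|_F\le a_k'+\sum_{i<k}\|\Pi e_i'\|\,a_i'\le1.2b+2d\nu\sqrt\varepsilon\le1.3b .$$
This contradicts (14). ∎

### C.5 Reaching a quiet window

**Lemma C.3.** *Some quiet window ends by a time $T=O(M^6U^{19}S\Delta)$.*

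*Proof.* Suppose that windows $1,\dots,J$ are not quiet. By Lemma C.2, the first is fresh, and the levels decay geometrically along each run of windows that are not fresh. Hence
$$\sum_{j\le J}b_j\le6\sum_{j\le J,\ j\text{ fresh}}b_j .\tag{15}$$

Next we bound the cost of changing shadows. Let $y$ and $y'$ be the shadows of $x_{t_j}$ in windows $j$ and $j+1$. Since $c_{t_j}\lesssim\sqrt U$, (10) and the Taylor bound give
$$\|\nabla f(y)\|\lesssim b_j\sqrt U,\qquad\|\nabla f(y')\|\lesssim b_{j+1}\sqrt U .$$
By (12), $\|y-y'\|\lesssim\eta NU^{-5}$. The trapezoid rule for a function with $1$-Lipschitz Hessian now gives
$$f(y')-f(y)\le\tfrac12\langle\nabla f(y)+\nabla f(y'),y'-y\rangle+\|y'-y\|^3\lesssim\frac{\eta N(b_j+b_{j+1})}U .$$

The first shadow can lie above $f(x_0)$, because stiff eigenvalues can be negative. However, $\langle\nabla q(x_0),z_0\rangle=z_0^THz_0$ implies
$$q(x_0-z_0)-q(x_0)=\tfrac13\big(q(x_0)-q(x_0+z_0)\big).$$
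Therefore $f(y_0)\le f(x_0)+\Delta/3+O(R^3)$.

Adding these bounds to Lemma C.1 over all $J$ windows, we get
$$\inf f\le f(x_0)+\frac\Delta3-\frac{\eta N}{160}\sum_{j\text{ fresh}}b_j+O\Big(\frac{\eta N}U\Big)\sum_jb_j .$$
By (15), $\eta N\sum_jb_j\lesssim\Delta$. Since $b_j\ge\sqrt\varepsilon$, it follows that $NJ\lesssim\Delta/(\eta\sqrt\varepsilon)\le M^6U^{19}S\Delta$. Window $J+1$ ends by time $2N(J+1)$, which proves the lemma. ∎

### C.6 The output of a quiet window

**Lemma C.4.** *If a quiet window ends at time $t$, then $\|\hat x_t-x_t\|\lesssim R$ and $\|\nabla f(\hat x_t)\|\lesssim U^{-2}$.*

*Proof.* Let $W=\hat G_t+U^2\varepsilon I$, and let $\tilde g$ be the average of $g_s$ over $t-N\le s<t$. We first show that $\|W^{-1/2}\tilde g\|\le1/2$. Decompose
$$g_s=P_s\Pi v_s+\eta^{-1}P_s(z_s-z_{s+1})-P_s\zeta_s,$$
and note that $\|W^{-1/2}P_s\|\le4$. The three terms contribute to $W^{-1/2}\tilde g$ as follows.

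- Since $\|W^{-1/2}P_s\Pi\|\le4b/(U\sqrt\varepsilon)\le40/U$, the first contributes $O(U^{-1/2})$.
- By Lemma B.1, $\sum_s\|W^{-1/2}(P_s-P_{s-1})\|\lesssim U$. Summation by parts and (12) show that the second contributes $O(U^{-4})$.
- The third contributes $O(U^{-2})$.

Now consider the weights
$$\alpha_s'=\frac{\mathbf 1[t-N\le s<t]}N-\omega_s\,g_s^TW^{-1}\tilde g .$$
We have $\sum_s\omega_s(g_s^TW^{-1}\tilde g)^2\le\tilde g^TW^{-1}\tilde g\le1/4$. Also $\sum_s\omega_s\le1$, and $\omega_s\ge1/(4N)$ for $s\ge t-N$. Hence
$$\sum_s\alpha'_s\ge\frac12,\qquad\sum_s\frac{\alpha_s'^2}{\omega_s}\lesssim1,\qquad\Big\|\sum_s\alpha_s'g_s\Big\|=U^2\varepsilon\|W^{-1}\tilde g\|\le U\sqrt\varepsilon .$$
After normalization, $\alpha'$ is feasible for (3) with value $O(U^2\varepsilon)$. So the minimizer $\alpha$ satisfies $\|\sum\alpha_sg_s\|\lesssim U\sqrt\varepsilon$ and $\sum\alpha_s^2/\omega_s\lesssim1$.

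Cauchy–Schwarz and Lemma B.1(2) give
$$\sum_s|\alpha_s|\,\|x_s-x_t\|^i\lesssim R^i\qquad(i=0,1,2).$$
In particular, $\|\hat x_t-x_t\|\lesssim R$. Since $\nabla q$ is affine,
$$\nabla f(\hat x_t)=\sum_s\alpha_s\nabla q(x_s)+O(R^2)=\sum_s\alpha_sg_s+O(R^2).$$
Its norm is $O(U\sqrt\varepsilon)=O(U^{-2})$. ∎

Lemmas C.3 and C.4 with $M=1$ prove **Theorem 4.1**.

### C.7 Negative curvature regime

We now take the parameters of Theorem 4.3. Let $n=UN_0$. Let $\mathcal H_s$ be the history just before $\zeta_s$ is drawn.

For each time $s$, let $q_s$ be the second-order Taylor polynomial of $f$ at $x_s$, with Hessian $H_s$. The matrix $P_s^{-1}H_s$ has real eigenvalues; write the smallest as $-\chi/\eta$. Choose an $\mathcal H_s$-measurable vector $w$ with
$$\eta H_sw=-\chi P_sw,\qquad\|P_sw\|=1 .$$
Put $Z_i=w^T\nabla q_s(x_{s+i})$. When $\chi>0$, define
$$\gamma_i=\chi(1+\chi)^{-i-1}\quad(0\le i<n),\qquad\Xi_s=\frac{U^3}{\|\gamma\|}\Big(Z_0+\sum_{i<n}\gamma_i\langle P_sw,\zeta_{s+i}\rangle\Big).$$
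Given $\mathcal H_s$, the variable $\Xi_s$ is Gaussian with variance one. So the event
$$\mathcal E_s=\{\chi>0\text{ and }|\Xi_s|\le0.1\}$$
has conditional probability at most $0.08$. It is determined by $\mathcal H_{s+n}$.

**Lemma C.5.** *Suppose that $\|\zeta_s\|\le U^{-2}$ for all $s\le t$, that a quiet window ends at $t$, and that $\lambda_{\min}(\nabla^2f(x_t))\le-1/2$. Let $K=\lfloor N/n\rfloor$. Then $\mathcal E_s$ occurs for at least half of the times $s=t-N+ln$, $0\le l<K$.*

*Proof.* In the split at $t$, let $e_i$ have eigenvalue $-h\le-1/2$. If $e_i$ is soft, then $\|P_te_i\|\le10\sqrt\varepsilon$. If it is stiff, then $\|P_te_i\|\le hr_i\le h\sqrt\varepsilon$. In either case, for $s\in[t-N,t]$,
$$e_i^TP_se_i\le80h\sqrt\varepsilon,\qquad e_i^TH_se_i\le-h+O(R)\le-h/2 .$$
The generalized Rayleigh quotient gives $\chi\ge\eta/(160\sqrt\varepsilon)=1/(320N_0)$.

By Lemma B.1(1) and Markov's inequality, at least half of the $K$ blocks $[s,s+n]$ satisfy $\sum c_i^2\lesssim nU$. Fix such a block. Multiplying the inverses of the factors in Lemma B.1(4) gives
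$$\|P_s^{-1}P_{s+i}-I\|\lesssim\frac{nU}N=\frac{U^2}M\qquad(0\le i\le n).$$
Also, $\|w\|\le\varepsilon^{-1/2}$ and $\nabla q_s(x_{s+i})=P_{s+i}u_{s+i}+O(R^2)$. By (6), it follows that
$$\langle P_sw,u_{s+i}\rangle=Z_i+\xi_i,\qquad|\xi_i|\lesssim\frac{U^2}Mc_{s+i}.$$
Hence $|Z_n|\lesssim\sqrt N$ and $\|\xi\|\lesssim U^2\sqrt{nU}/M\le U^{-4}$.

The update (2) and the choice of $w$ give
$$Z_{i+1}=(1+\chi)Z_i+\chi\big(\langle P_sw,\zeta_{s+i}\rangle+\xi_i\big).$$
Unrolling this recursion yields
$$U^{-3}\|\gamma\|\,\Xi_s=(1+\chi)^{-n}Z_n-\sum_{i<n}\gamma_i\xi_i .$$
We have $\|\gamma\|\ge\chi/(1+\chi)\gtrsim1/N_0$ and $(1+\chi)^n\ge e^{U/640}$. Therefore
$$|\Xi_s|\lesssim U^3N_0\sqrt N\,e^{-U/640}+U^{-1}.$$
Since $N\le(\kappa U)^{O(1)}$, we get $|\Xi_s|\le0.1$ for large $C_0$. ∎

**Proof of Theorem 4.3.** Let $T$ be the deterministic bound in Lemma C.3. Since $M^6\lesssim U^{81}S^3$, we have $T=O(U^{100}S^4\Delta)$.

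For each fixed $t$, Gaussian concentration shows that $\|\zeta_t\|>U^{-2}$ has probability at most $e^{-U}$. For each fixed $t\ge N$, successive conditioning shows that the conclusion of Lemma C.5 has probability at most $2^K(0.08)^{K/2}\le e^{-U}$, because $K=\lfloor M/U\rfloor\ge2U$.

By the choice of $U$, we have $2(T+1)e^{-U}\le\delta$. So with probability at least $1-\delta$, neither event occurs for any $t\le T$. The deterministic lemmas then apply up to time $T$, since later perturbations can be set to zero without affecting the run so far.

Lemma C.3 gives a quiet window that ends at some $t\le T$. By Lemma C.5, $\lambda_{\min}(\nabla^2f(x_t))>-1/2$. By Lemma C.4, $\|\nabla f(\hat x_t)\|\le1$ and $\|\hat x_t-x_t\|\le1/2$. The Hessian is $1$-Lipschitz, so $\lambda_{\min}(\nabla^2f(\hat x_t))\ge-1$. ∎

**Proof of Corollary 4.4.** Take $S=\min\{B^d,\lceil\kappa\rceil\}$ and the smallest admissible $U$. Then $U$, $S$ and $M$ are polylogarithmic for fixed $d$. By Hoeffding's inequality in each coordinate, minibatches of size $\tilde O_d(1+\sigma^2/\tau^2)$ satisfy (5) for all $t\le T$ with probability at least $1-\delta$. The probability bounds in the preceding proof do not use (5), so a union bound completes the argument. ∎
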